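\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\D}{\mathsf{D}}

\title{Pricing American basket puts and Bermudan options on a fixed number of Black--Scholes assets in time polynomial in the number of digits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To our knowledge, every proven runtime for pricing an American put to accuracy $\epsilon$, classical or quantum, grows at least as a power of $1/\epsilon$. We give a deterministic classical algorithm with runtime polynomial in $\log(1/\epsilon)$. It computes the price and the exercise boundary of the continuously exercisable basket put of bounded maturity, in any fixed Black--Scholes model with nondegenerate covariance, positive interest rate and no dividends. The result appears to be new already for one asset. Its proof rests on bounds for all derivatives of the exercise boundary that remain useful exponentially close to expiry. We also price Bermudan options with $T$ dates, for a fixed number of Brownian or geometric Brownian assets and explicit payoffs of bounded size, in time polynomial in $T$ and $\log(1/\epsilon)$. For these payoffs, this improves exponentially in both parameters on the bounds for quantum least squares Monte Carlo. If the model, including the number of assets, is part of the input, the American problem becomes $\#\mathsf P$-hard.
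\end{abstract}

\section{Introduction}

In an optimal stopping problem one watches a random process and chooses when to collect a reward. The standard example in finance is the American put, which gives its holder the right to sell an asset, or a basket of assets, for a fixed amount at any time before expiry. McKean~\cite{McK} described its price by a free boundary problem in 1965. Six decades of numerical methods have followed, and no explicit solution is known for a finite maturity.

Doriguello, Luongo, Bao, Rebentrost and Santha~\cite{DLBRS} brought quantum computation to this subject. Their quantum version of the least squares Monte Carlo (LSM) algorithm~\cite{LS} lowers the dependence on the accuracy from about $\epsilon^{-2}$ to about $\epsilon^{-1}$, and they work out the cases of Brownian motion and geometric Brownian motion. They also point out that accuracies near $10^{-11}$ can be of interest. At that level even $1/\epsilon$ operations is a great many.

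We ask how the cost really depends on $\epsilon$ in these models. The bound $\Omega(1/\epsilon)$ for quantum mean estimation~\cite{NW} concerns black boxes, whereas an option contract is explicit. For a European put, the Black--Scholes formula yields $N$ digits in time polynomial in $N$. We show that the American put has the same property.

\subsection{Problem statement and past results}

Fix a dimension $d$, a horizon $\bar t\geq1$, a drift $\mu\in\Q^d$ and a positive definite rational matrix $\Sigma=\sigma\sigma^\top$. Let $X_v=x+\mu v+\sigma W_v$, where $W$ is a standard Brownian motion in $\R^d$.

\begin{problem}[American basket put]\label{prob:am}
Fix a rational interest rate $r>0$ and let $\mu_i=r-\Sigma_{ii}/2$, so that the assets pay no dividends. Define
\[
s(x):=\sum_{i=1}^d e^{x_i},\qquad g:=(1-s)^+,\qquad u(x,t):=\sup_{\tau\leq t}\E\big[e^{-r\tau}g(X_\tau)\big],
\]
where $\tau$ ranges over stopping times. Given positive rational spot prices $S_i$, weights $w_i$, strike $K$ and maturity $t\leq\bar t$, approximate the price $Ku(x,t)$, with $x_i=\log(w_iS_i/K)$, to additive accuracy $\epsilon=2^{-N}$.
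\end{problem}

Call a payoff \emph{elementary} if it is built from rational constants and the functions $x_i$ and $e^{\pm x_i}$ with at most $J$ operations $+,\times,\max,\min$, where $J$ is fixed. Calls and puts on baskets, spreads, maxima and minima are elementary. Discount factors can be rounded and absorbed into the constants.

\begin{problem}[Bermudan option]\label{prob:ber}
Given $x\in\Q^d$, a rational step $\Delta\in(0,\bar t]$ and elementary payoffs $g_0,\dots,g_T$, approximate $\mathcal U_0:=\sup_\tau\E[g_\tau(X_{\tau\Delta})]$ to additive accuracy $\epsilon=2^{-N}$. Here $\tau$ ranges over stopping times with values in $\{0,\dots,T\}$.
\end{problem}

With $\Delta=1$, Problem~\ref{prob:ber} covers the two case studies of~\cite{DLBRS} for elementary payoffs.

\subsubsection{Monte Carlo and quantum algorithms}

For Brownian motion with $C^n$ continuation values, quantum LSM runs in time $\widetilde O((5^T/\epsilon)^{1+7d/2n})$, and its bound for geometric Brownian motion is larger~\cite{DLBRS}. Miyamoto~\cite{Miy} reaches $\widetilde O(1/\epsilon)$ queries for fixed $d$ and $T$ by Chebyshev interpolation. Sun, Wang and Blanchet~\cite{SWB} reach $\widetilde O(1/\epsilon)$ for general nested expectations of fixed depth. Classically, Chen and Goldberg~\cite{CG} treat any process with bounded rewards using $e^{O(\epsilon^{-2})}T^{O(1/\epsilon)}$ conditional simulations. These methods allow far more general processes than ours.

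\subsubsection{Other algorithms for option pricing}

The $n$-step binomial tree prices the American put with error $\widetilde O(1/n)$~\cite{Lam}. The collocation method of Andersen, Lake and Offengenden~\cite{ALO} reaches very high accuracy on one asset in experiments, but we know of no proof of a polylogarithmic runtime for it. Christensen~\cite{Chr} computes upper bounds by semi-infinite linear programming. For Bermudan options on one asset, transform methods converge exponentially~\cite{FO,FL}. They exploit the fact that each exercise boundary is then a point.

\subsubsection{Regularity of the exercise boundary}

For one asset, the boundary is smooth before expiry~\cite{CC} and leaves the strike at the singular rate $\sqrt{t\log(1/t)}$~\cite{BBRS}. Laurence and Salsa~\cite{LaS} proved smoothness for several assets. Analytic and Gevrey regularity at positive times is classical for the closely related Stefan problem~\cite{Fri,KN,PSS}. These results do not say how the bounds deteriorate as $t\to0$, and an algorithm with accuracy $\epsilon$ has to deal with times as small as a power of $\epsilon$.

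\subsection{Our results}

\begin{theorem}[Informal version of Theorem~\ref{thm:am}]
For every fixed model $(d,\Sigma,r,\bar t)$ as in Problem~\ref{prob:am}, a deterministic algorithm computes $N$ bits of the price of the American basket put, and of its exercise boundary, in time polynomial in $N$ and the input length.
\end{theorem}

\begin{theorem}[Informal version of Theorem~\ref{thm:ber}]
For a fixed model and elementary payoffs, a deterministic algorithm solves Problem~\ref{prob:ber} in time polynomial in $N$, $T$, $|x|$ and the input length.
\end{theorem}

The polynomials depend on the model, and we make no claim of practical efficiency. Proposition~\ref{prop:hard} shows that no algorithm for Problem~\ref{prob:am} can be polynomial in the description of the model as well, unless $\mathsf{FP}=\#\mathsf P$.

The first theorem does not follow from the second, since the bound on the gap between American and Bermudan prices is only $O(1/T)$. We use Bermudan prices to locate the exercise boundary \emph{coarsely}, to relative accuracy $1/\poly(N)$. We then solve the classical linear program for the price, but impose its constraints only on a thin neighbourhood of the continuation region. The second derivative of the true price jumps at the boundary. On the thin neighbourhood, however, a smooth continuation of the price across the boundary is almost feasible. Piecewise polynomials approximate that continuation exponentially well, and so the program returns all $N$ bits.

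To keep the program small we need derivative bounds that distinguish between directions (Theorem~\ref{thm:reg}). Up to logarithms, the price varies on the scale $\sqrt t$ across the boundary but on the scale $1$ along it. Local parabolic regularity gives the scale $\sqrt t$ in every direction, which would require exponentially many cells when $d\geq2$. We obtain the better scale from a global maximum principle for the linearized free boundary problem.

\section{Preliminaries}

The positive constants $c,C$ depend only on the fixed model and may change between occurrences. The indicator of an event is $\mathbf 1\{\cdot\}$. H\"older spaces $C^{k+\alpha}$ are parabolic, so one time derivative counts as two space derivatives.

\subsection{Computational model}

We count bit operations, and polynomials are given by their full lists of rational coefficients. Constants of the fixed model may be built into an algorithm.

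\begin{fact}[\cite{BPR}]\label{fact:alg}
In a fixed number of variables, resultants, discriminants and square-free parts can be computed in polynomial time. One can also decide in polynomial time whether a system of polynomial inequalities has a real solution. Such a solution, or the real roots of a univariate polynomial, can be approximated to $n$ bits in time polynomial in $n$ and the input length.
\end{fact}

\begin{fact}[Ellipsoid method~\cite{GLS}]\label{fact:ell}
Let a convex set $\mathcal K\subseteq[-2^n,2^n]^m$ have a polynomial-time weak separation oracle and contain a ball of radius $2^{-n}$ about an unknown point $a$. Given a rational linear form $\ell$, one can find in polynomial time a point $a'$ within $2^{-n}$ of $\mathcal K$ such that $\ell(a')\leq\ell(a)+2^{-n}$.
\end{fact}

\subsection{The optimal stopping problem}

In the setting of Problem~\ref{prob:am}, let $L:=\frac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_j+\mu\cdot\nabla-r$, so that $Ls=0$. Define
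\[
U:=u-1+s\geq0,\qquad U_0:=U(\cdot,0)=(s-1)^+,\qquad \Omega:=\{(x,t):t>0,\ U(x,t)>0\}.
\]
Since $u>0$ for $t>0$, the set $\Omega$ is the continuation region $\{u>g\}$. The following facts are standard~\cite{PS,JLL,FriB}. The function $u$ is continuous and nondecreasing in $t$. The first time $\tau^*\leq t$ at which $(X_v,t-v)$ leaves $\Omega$ is optimal, and $e^{-rv}u(X_v,t-v)$ is a martingale up to $\tau^*$. For $t>0$ we have $U\in W^{2,1}_{q,\rm loc}$ for all $q<\infty$, and
\begin{equation}\label{eq:obst}
(\partial_t-L)U=-r\,\mathbf 1\{U>0\}.
\end{equation}
In particular $U$ is smooth in $\Omega$, and $\nabla U$ is continuous and vanishes outside $\Omega$.

The time $\tau^*$ stops before maturity only where $s<1$, and $e^{-rv}s(X_v)$ is a martingale. Hence
\begin{equation}\label{eq:rep}
U(x,t)=\sup_{\tau\leq t}\E\big[e^{-rt}U_0(X_t)\mathbf 1\{\tau=t\}-(1-e^{-r\tau})\big],
\end{equation}
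and $\tau^*$ attains the supremum.

We often use the coordinates $y:=\log s(x)$ and $z_i:=x_i-x_d$ for $i<d$. The change of variables and its inverse have bounded derivatives of every positive order, and $\partial_y=\sum_i\partial_{x_i}$. In these coordinates $L$ is uniformly elliptic. Its coefficients are polynomials in the ratios $e^{x_i}/s$, so they \emph{do not depend on $y$} and are bounded and holomorphic for $|\operatorname{Im}z_i|<1$. We write $a(\cdot,\cdot)$ for the bilinear form of its second-order coefficients. Finally, in $\Omega$ we put
\[
V:=\partial_yU,\qquad \omega:=\partial_y^2U.
\]
Both solve $(\partial_t-L)w=0$.

\subsection{Parabolic equations}

We use the maximum principle, Harnack's inequality, the Schauder estimates, and the $C^{2+\alpha}$ solvability of linear oblique derivative problems in a half-space~\cite{LSU,Lie}. We also need the boundary Harnack principle.

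\begin{fact}[\cite{ACS} for (i); \cite{Kuk,BG} for (ii)]\label{fact:bh}
Let $f(x',t)$ be $M$-Lipschitz in $(x',t)$, with $f(0,0)=0$. Let $v,w$ solve the heat equation in $\{x_d>f,\ |x|<1,\ |t|<1\}$ and vanish continuously on the graph of $f$. Assume that $(x_d-f)/M\leq v\leq M$ and $|w|\leq Mv$. Then, near the origin and up to the graph:
\begin{enumerate}
\item[(i)] $w/v\in C^\alpha$ for some $\alpha\in(0,1)$;
\item[(ii)] if $f\in C^{k+\alpha}$ with $k\geq1$, then $w/v\in C^{k+\alpha}$.
\end{enumerate}
The exponent, the neighbourhood and the norms depend only on $d$ and $M$, and in (ii) also on $k$ and the norm of $f$.
\end{fact}

\section{Algorithm for Bermudan options}

The algorithm runs the dynamic program with polynomial continuation values. Its only difficult step is integration across the kinks created by the maximum. The following lemma, proved in Appendix~\ref{app}, handles that step.

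\begin{lemma}\label{lem:int}
Fix $d$. Given a polynomial $G$ and a set $A\subseteq[0,1]^d$ defined by sign conditions on given polynomials, one can compute $\int_AG$ to accuracy $2^{-N}$ in time polynomial in $N$ and the input length.
\end{lemma}

\begin{theorem}\label{thm:ber}
Fix $d,\mu,\Sigma,\bar t$ and $J$. Problem~\ref{prob:ber} can be solved deterministically in time polynomial in $N$, $T$, $|x|$ and the input length.
\end{theorem}

\begin{proof}
Here $\poly$ means a polynomial in these four quantities. Put $f_k(w):=g_k(x+k\Delta\mu+\sqrt\Delta\,\sigma w)$. We must stop a standard Gaussian random walk with rewards $f_k$, and $|f_k(w)|\leq2^{\poly}e^{C|w|}$. Set all rewards to zero once the walk leaves $I:=[-R,R]^d$. This happens with probability at most $2dTe^{-R^2/2T}$. By Cauchy--Schwarz, some $R=\poly$ therefore changes the value by at most $\epsilon/2$. The new value is $v_0(0)$, where
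\[
v_T=f_T,\qquad v_k(w)=\max\Big\{f_k(w),\ \int_I\varphi(w-w')v_{k+1}(w')\,dw'\Big\}\quad(w\in I)
\]
and $\varphi$ is the standard Gaussian density. Each step is nonexpansive in the uniform norm on $I$, and $|v_k|\leq2^{\poly}$.

Replace $\varphi$ and the leaves of the expressions $f_k$ by rounded Taylor polynomials. Any uniform accuracy $2^{-\poly}$ on $2I$ needs only polynomial degree and bit size. The approximate continuation value is then a polynomial in $w$, of degree at most that of the polynomial replacing $\varphi$. Its coefficients are integrals of known polynomials against the approximation of $v_{k+1}$. That approximation is a polynomial on each sign set of a bounded number of polynomials, so Lemma~\ref{lem:int} computes the coefficients. We round them to a fixed polynomial number of bits.

Neither the degrees nor the bit sizes grow from step to step. Choose the accuracies so that each step adds an error of at most $\epsilon/(2T+2)$. Since the exact steps are nonexpansive, these errors sum to at most $\epsilon/2$.
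\end{proof}

\section{Regularity up to expiry}

From now on we are in the setting of Problem~\ref{prob:am}. Throughout this section $\Lambda\geq2$ is a free parameter, and estimates involving $\Lambda$ are asserted for $e^{-\Lambda}\leq t\leq\bar t$. Since $\bar t$ is arbitrary, we may also use them on a constant multiple of that horizon.

We shall see that $\Omega=\{y>-b(z,t)\}$ for a positive function $b$, the \emph{exercise boundary}. Put $\eta:=y+b(z,t)$. A hat denotes a function written in the variables $(z,\eta,t)$, for example $\hat U(z,\eta,t)=U(z,\eta-b,t)$.

\begin{theorem}\label{thm:reg}
For all $\Lambda\geq2$, $e^{-\Lambda}\leq t\leq\bar t$, $\eta\geq0$, $n\geq1$ and $|\alpha|+j+k\leq n$,
\begin{align}
|\partial_z^\alpha\partial_t^kb|&\leq(n\Lambda)^{Cn}\,t^{1/2-k},\label{eq:gb}\\
|\partial_z^\alpha\partial_\eta^j\partial_t^k\hat U|&\leq(n\Lambda)^{Cn}\,t^{-j/2-k}\,e^\eta.\label{eq:gu}
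\end{align}
At $\eta=0$, the factor $e^\eta$ in Eq.~\eqref{eq:gu} can be replaced by $t$.
\end{theorem}

\subsection{First-order estimates}

\begin{lemma}\label{lem:first}
The following statements hold.
\begin{enumerate}
\item[(a)] $U$ is convex in $x$ and nondecreasing in each $x_i$, and $U_0\leq U\leq U_0+C\sqrt t\,s$. In $\Omega$ we have $0\leq\partial_{x_i}U\leq V$, $\ U\leq V\leq s$, $\ 0\leq\partial_{x_i}V\leq\omega$ and $V\leq\omega$.
\item[(b)] $\Omega=\{y>-b\}$, where $0<b\leq C\sqrt{t(1+|\log t|)}$. There is $c_0>0$ such that $U\geq c_0\eta^2$ and $V\geq c_0\eta$ for $0\leq\eta\leq\sqrt t$.
\item[(c)] $0\leq U_t\leq C\Lambda t^{-1/2}V$ in $\Omega\cap\{y\leq1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The stopping times in Eq.~\eqref{eq:rep} are those of $W$ and do not depend on $x$. So $U$ inherits convexity and monotonicity from $U_0$, and $U\leq\E[U_0(X_t)]\leq U_0+C\sqrt t\,s$. Freeze the optimal stopping time of a point of $\Omega$. The resulting function touches $U$ from below at that point, so their gradients agree there. This gives
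\[
V=\E[H],\qquad H:=e^{-rt}s(X_t)\mathbf 1\{s(X_t)>1,\ \tau^*=t\}.
\]
Hence $U\leq V\leq s$. The event $\{\tau^*=t\}$ grows with each $x_i$, because $U$ is monotone. Thus $V$ is nondecreasing in each $x_i$, and raising $y$ by $\kappa$ multiplies $V$ by at least $e^\kappa$. The remaining inequalities follow from $\partial_y=\sum_i\partial_{x_i}$.

(b) Fix $(x,t)\in\Omega$ and put $q(x',t'):=|x'-x|^2+t-t'$ for $t'\leq t$. Choose $c_0$ so that $c_0|(\partial_t-L)q|\leq r$ on $\{q\leq t\}$. For $\kappa^2\leq t$, the function $U-c_0q$ is a subsolution in $\Omega\cap\{q<\kappa^2\}$. It is positive at $(x,t)$ and nonpositive on the exercise boundary, so it is positive somewhere on $\{q=\kappa^2\}$. By monotonicity,
\begin{equation}\label{eq:nondeg}
U(z,y+\kappa,t)\geq c_0\kappa^2\qquad\text{whenever }(z,y,t)\in\Omega.
\end{equation}
On the other hand, $U\leq\E[U_0(X_t)]\leq Ce^{-y^2/(Ct)}$ for $y\leq0$. Taking $\kappa=\sqrt t$ in Eq.~\eqref{eq:nondeg} bounds $b$ from above. Also $b>0$, because $U=u>0$ at $y=0$. Letting $y\downarrow-b$ in Eq.~\eqref{eq:nondeg} gives $U\geq c_0\eta^2$, and convexity gives $V\geq U/\eta$.

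(c) Rescale time in Eq.~\eqref{eq:rep} to $[0,1]$, so that $X_t=x+\mu t+\sqrt t\,\sigma W_1$. Freeze the optimal stopping time and differentiate in $t$. The discount factors contribute nonpositive terms. Hence, for every $R\geq1$,
\[
U_t\leq Ct^{-1/2}\,\E[(1+|W_1|)H]\leq Ct^{-1/2}\big(RV+se^{-R^2/8}\big),
\]
where we used Cauchy--Schwarz on $\{|W_1|>R\}$. Since $R$ is arbitrary, $U_t$ tends to zero at the exercise boundary.

Now fix $(x,t)\in\Omega$ with $y\leq1$, and let $R$ be a large multiple of $\Lambda$. Using $U\leq V$, we find $A\leq C\Lambda t^{-1/2}$ such that $w:=AV-U_t-U\geq-c_0t/2$ on $\Omega\cap\{q\leq t/2\}$. Since $(\partial_t-L)w=r$, the function $w+c_0q$ is a supersolution on that set, and it is nonnegative on the parabolic boundary. Therefore $w(x,t)\geq0$.
\end{proof}

\subsection{Estimates at the diffusive scale}

The quadratic barriers above, and the boundary Harnack argument below, follow the usual route for obstacle problems~\cite{CPS,LaS,Kuk}. Our task is to keep track of the scale.

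Let $\D$ denote any of $\sqrt t\,\partial_{z_i}$, $\sqrt t\,\partial_\eta$ and $t\partial_t$. Call a function $f$ on $\{\eta\geq0\}$ \emph{tame} if for each $k\geq0$ there is $C_k$ such that $|\D^kf|\leq\Lambda^{C_k}$.

\begin{lemma}\label{lem:tame}
The functions $b$ and $\hat U$ are smooth for $t>0$ and $\eta\geq0$, and the functions
\[
b/\sqrt t,\qquad \D\hat\omega/\hat\omega,\qquad \hat V/\hat\omega,\qquad \D\hat V/(\sqrt t\,\hat\omega)
\]
are tame. Moreover $|\nabla_zb|\leq C$ and $\hat\omega\leq C\Lambda t^{-1/2}e^\eta$, while $c\leq\hat\omega\leq C$ for $\eta\leq c\sqrt t/\Lambda$. Finally,
\begin{equation}\label{eq:bern}
a(\nu,\nu)\,\hat\omega=r\quad\text{at }\eta=0,\qquad\text{where }\nu:=(\nabla_zb,1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho:=c\sqrt t/\Lambda$ with $c$ small.

\emph{Near the boundary.} Around a boundary point $(x,t)$, consider $\rho^{-2}U(x+\rho x',t+\rho^2t')$ on a large fixed cylinder. By Lemma~\ref{lem:first} we have $|\nabla U|+\rho|U_t|\leq CV$. So the rescaled level sets, and their limit the exercise boundary, are uniformly Lipschitz graphs in space and time, in the direction $(1,\dots,1)$. In particular $|\nabla_zb|\leq C$.

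The rescaled function is nonnegative and has a bounded right-hand side by Eq.~\eqref{eq:obst}. By the Lipschitz bound, it vanishes at a nearby point at a later time. Harnack's inequality therefore bounds it on a smaller cylinder. Convexity then bounds $V/\rho$ from above, and Lemma~\ref{lem:first}(b) bounds $V/\rho$ from below by a multiple of the rescaled distance to the boundary.

A linear change of space variables, followed by multiplication by an exponential, turns solutions of $(\partial_t-L)w=0$ into caloric functions and preserves their quotients. So Fact~\ref{fact:bh} applies to $\partial_{x_i}U/V$ and $\rho U_t/V$, with a constant $M$. These quotients determine the slopes of the level sets of $U$, and hence in the limit those of the boundary. Part~(i) shows that the rescaled boundary is $C^{1+\alpha}$. Part~(ii) shows that if it is $C^{k+\alpha}$, then it is $C^{k+1+\alpha}$.

Thus the rescaled boundary has bounded derivatives of every order, uniformly in the base point and in $\Lambda$. By the Schauder estimates, so does the rescaled $U$ on $\overline\Omega$. As $\hat U=\hat U_\eta=0$ at $\eta=0$, Eq.~\eqref{eq:obst} reduces there to Eq.~\eqref{eq:bern}. Hence $c\leq\omega\leq C$ in a strip $\eta\leq c'\rho$. In that strip we obtain
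\begin{equation}\label{eq:ratio}
|\partial_x^\alpha w|\leq C_\alpha(\Lambda/\rho)^{|\alpha|}\,\omega\qquad\text{for }w\in\{\omega,\,V,\,\partial_{x_i}V\}.
\end{equation}

\emph{Away from the boundary.} We show that Eq.~\eqref{eq:ratio} also holds for $\eta\geq c'\rho$. Where $\eta\geq c'\rho/2$, interior estimates and $V\leq s$ give $\omega\leq Cs/\rho$. There we also have $\omega\geq V\geq c\rho s$, since $V/s$ is nondecreasing in $y$. Hence $\sup\omega\leq e^{C\Lambda}\inf\omega$ on a backward cylinder of radius $c''\rho$ about the given point.

Rescale this cylinder to $\{|x'|<1\}\times(-1,0]$. Let $\Gamma$ be the fundamental solution of the rescaled equation, and let $\chi\geq0$ be a spatial cutoff equal to one on $\{|x'|\leq1/2\}$. Each $w$ in Eq.~\eqref{eq:ratio} is a solution with $|w|\leq\omega$. Duhamel's formula for $\chi w$ gives
\[
\partial^\alpha w(0,0)=\int\partial^\alpha\Gamma(-x',\kappa)\,\chi(x')w(x',-\kappa)\,dx'+O_\alpha\big(e^{-c/\kappa}\sup\omega\big).
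\]
Let $\kappa$ be a small multiple of $1/\Lambda$, so that the error is $O_\alpha(\omega(0,0))$. On the support of $\chi$ we have $|\partial^\alpha\Gamma|\leq C_\alpha\kappa^{-|\alpha|}\Gamma$. The case $\alpha=0$, $w=\omega$ of the formula gives $\int\Gamma\chi\omega\leq C\omega(0,0)$. This proves Eq.~\eqref{eq:ratio}.

Time derivatives of $w$ are given by the equation. The boundary estimates and Lemma~\ref{lem:first}(b) show that $b/\sqrt t$ is tame, so passing to the variables $(z,\eta,t)$ costs only powers of $\Lambda$. The other three functions are then tame by Eq.~\eqref{eq:ratio}.
\end{proof}

\subsection{A holomorphic family of solutions}

We now turn translations in $z$ and dilations in $t$ into parameters of the equation, as in the parameter trick of Angenent~\cite{Ang} (see also~\cite{PSS}). The substitution in Eq.~\eqref{eq:ansatz} is in the spirit of~\cite{BHL}. We switch the parameters on at a time of order $e^{-\Lambda}$, which avoids the singularity at expiry at the price of an exponentially small error.

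\begin{lemma}\label{lem:hol}
Fix $(z,\eta,t)$ with $\eta\geq0$ and $0<t\leq\bar t$. For real $p=(\zeta,\theta)\in\R^{d-1}\times\R$, let $f(p)$ be one of
\[
t^{-1/2}\,b(z+\zeta,e^\theta t),\qquad e^{-\eta}\,\hat U(z+\zeta,\eta,e^\theta t),\qquad e^{-\eta}\,\hat V(z+\zeta,\eta,e^\theta t).
\]
For every $\Lambda\geq C(1+|\log t|)$ there is a holomorphic function $f_\Lambda$ on the polydisc $\|p\|_\infty<\Lambda^{-C}$ such that $|f_\Lambda|\leq\Lambda^C$, and $|f_\Lambda-f|\leq e^{-\Lambda/20}$ at its real points.
\end{lemma}

\begin{proof}
In the first three steps, $t$ ranges over $[t_0,\bar t]$, where $t_0:=e^{-\Lambda}$.

\emph{Step 1: the perturbed problem.} Let $\chi(t)\in[0,1]$ be a fixed smooth function of $t/t_0$, equal to $0$ for $t\leq2t_0$ and to $1$ for $t\geq3t_0$. For small complex $p$, let $L_p$ be $e^{\chi\theta}L$ with the coefficients evaluated at $z+\chi\zeta$. Let $a_p$ be its second-order form, and put $r_p:=e^{\chi\theta}r$. Given a function $\beta(z,t)$, let $\mathcal P_{\beta,p}$ be the operator $\partial_t-L_p$ in the variables $(z,\,\eta=y+\beta,\,t)$. It is obtained by the substitutions
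\[
\partial_t\to\partial_t+\beta_t\partial_\eta,\qquad\partial_{z_i}\to\partial_{z_i}+\beta_{z_i}\partial_\eta,\qquad\partial_y\to\partial_\eta,
\]
and it commutes with $\partial_\eta$. With $\nu_\beta:=(\nabla_z\beta,1)$, we seek $(Y,\beta)$ such that
\begin{equation}\label{eq:fb}
\mathcal P_{\beta,p}Y=0\ \text{ for }\eta>0,\qquad Y=0\ \text{ and }\ a_p(\nu_\beta,\nu_\beta)Y_\eta=r_p\ \text{ at }\eta=0.
\end{equation}
For $p=0$, the pair $(\hat V,b)$ is a solution by Eq.~\eqref{eq:bern}. We describe both unknowns by one function $\phi(z,\eta,t)$, with trace $\phi^\circ(z,t):=\phi(z,0,t)$:
\begin{equation}\label{eq:ansatz}
\beta=b+\phi^\circ,\qquad Y=\hat V+\hat\omega\,(\phi-\phi^\circ).
\end{equation}
At $\eta=0$ this gives $Y=0$ and $Y_\eta=\hat\omega(1+\phi_\eta)$. So Eq.~\eqref{eq:fb} becomes $F(\phi,p)=0$, where
\[
F(\phi,p):=\Big(\hat\omega^{-1}\mathcal P_{\beta,p}Y,\ \ \big[a_p(\nu_\beta,\nu_\beta)\,\hat\omega\,(1+\phi_\eta)-r_p\big]_{\eta=0}\Big).
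\]

Let $\|f\|_k$ be the supremum over $\lambda\in[t_0,\bar t/2]$ of the $C^{k+1/2}$ norm of $f(\sqrt\lambda z,\sqrt\lambda\eta,\lambda t)$ on $1\leq t\leq2$. Let $\mathcal X$ and $\mathcal Y$ be the complex Banach spaces of functions $\phi$, and of pairs $(f_1,f_2)$, that vanish for $t\leq2t_0$ and have finite norms
\[
\|\phi\|_{\mathcal X}:=\|\phi/\sqrt t\|_2,\qquad\|(f_1,f_2)\|_{\mathcal Y}:=\|\sqrt t\,f_1\|_0+\|f_2\|_1.
\]
Here $f_2$ is defined on $\eta=0$.

The operator $t\mathcal P_{\beta,p}$ is $tr_p$ plus a combination of $t\partial_t$ and of scaled space derivatives of orders one and two. Its coefficients are polynomials in $\nabla\beta$, $\sqrt t\,\nabla^2\beta$, $\sqrt t\,\beta_t$, $\sqrt t$ and the coefficients of $L_p$. Apply it to $Y$ and divide by $\sqrt t\,\hat\omega$. Then $b$, $\hat V$ and $\hat\omega$ enter only through the tame functions of Lemma~\ref{lem:tame} and their scaled derivatives. The trace of $\hat\omega$ is also tame, by Eq.~\eqref{eq:bern}. It follows that $F$ is a holomorphic map from $\{\|\phi\|_{\mathcal X}<1,\ |p|<c\}$ to $\mathcal Y$, bounded by $\Lambda^C$, with $F(0,0)=0$.

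\emph{Step 2: the linearization.} The derivative of $\mathcal P_{\beta,0}$ at $\beta=b$, in the direction $\phi^\circ$, is the commutator $[\mathcal P_{b,0},\phi^\circ\partial_\eta]$. Applied to $\hat V$ it gives $\mathcal P_{b,0}(\hat\omega\phi^\circ)$, which cancels the term in $\phi^\circ$ coming from $Y$. Hence $\mathcal A:=D_\phi F(0,0)$ is the pair $(\mathcal M,\mathcal N)$, where
\[
\mathcal M\phi=\hat\omega^{-1}\mathcal P_{b,0}(\hat\omega\phi),\qquad\mathcal N\phi=\big[r\phi_\eta+2\hat\omega\,a\big(\nu,(\nabla_z\phi,0)\big)\big]_{\eta=0}.
\]
Since $\mathcal P_{b,0}\hat\omega=0$, \emph{neither operator has a term of order zero}. The operator $\mathcal M$ is uniformly parabolic. Its second-order coefficients are tame, and its first-order coefficients are $t^{-1/2}$ times tame functions. The operator $\mathcal N$ is uniformly oblique, with bounded tame coefficients. Linear theory shows that $\mathcal A:\mathcal X\to\mathcal Y$ is a bijection. The compatibility conditions hold because all data vanish near $t_0$.

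To bound the inverse, let $\phi$ be real with $\|\mathcal A\phi\|_{\mathcal Y}\leq1$, and put
\[
\Psi:=\sqrt t\,\big(M+r^{-1}e^{-\eta/\sqrt t}\big).
\]
Then $\mathcal N\Psi=-1$, and $\mathcal M\Psi\geq(M/2-\Lambda^C)t^{-1/2}\geq t^{-1/2}$ if $M$ is a suitable power of $\Lambda$. The bounded functions $\Psi\pm\phi$ are positive at $t_0$ and satisfy $\mathcal M(\Psi\pm\phi)\geq0$ and $\mathcal N(\Psi\pm\phi)\leq0$. The maximum principle gives $|\phi|\leq\Psi\leq\Lambda^C\sqrt t$.

Now apply the local Schauder estimates on cylinders of radius $\sqrt t\,\Lambda^{-C}$, where the rescaled coefficients have bounded norms. They yield $\|\phi\|_{\mathcal X}\leq\Lambda^C$. Treating real and imaginary parts separately, we get $\|\mathcal A^{-1}\|\leq\Lambda^C$.

By Cauchy's estimates, the map $\phi\mapsto\phi-\mathcal A^{-1}F(\phi,p)$ has derivative of norm at most $\Lambda^C(\|\phi\|_{\mathcal X}+|p|)$ near the origin. Its value at $\phi=0$ has norm at most $\Lambda^C|p|$. So on a polydisc of radius $\Lambda^{-C}$ it has a fixed point $\phi_p$, holomorphic in $p$ and real for real $p$, with $\|\phi_p\|_{\mathcal X}\leq\Lambda^C|p|$. Note that
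\[
Y_\eta/\hat\omega=1+\phi_\eta+(\hat\omega_\eta/\hat\omega)(\phi-\phi^\circ).
\]
After shrinking the polydisc by a power of $\Lambda$, we therefore have
\begin{equation}\label{eq:small}
|\phi_p|\leq\sqrt t,\qquad|Y_\eta-\hat\omega|\leq\hat\omega/2.
\end{equation}

\emph{Step 3: comparison with the true solution.} Put $Z:=\int_0^\eta Y$. By Eq.~\eqref{eq:small}, $|Y|\leq2\hat V$ and $|Z|\leq2\hat U$, and $Z\geq\hat U/2$ for real $p$. By Eq.~\eqref{eq:fb}, $\mathcal P_{\beta,p}Z$ does not depend on $\eta$ and equals $-r_p$ at $\eta=0$.

Let $p$ be real. Define $\widetilde U(z,y,t):=Z(z,y+\beta,t)$ for $y>-\beta$, and $\widetilde U:=0$ elsewhere. This nonnegative function lies in $W^{2,1}_{\infty,\rm loc}$ and solves
\[
(\partial_t-L_p)\widetilde U=-r_p\mathbf 1\{\widetilde U>0\}.
\]
For $t\geq3t_0$, the function $U^p(z,y,t):=U(z+\zeta,y,e^\theta t)$ solves the same obstacle problem.

From Eqs.~\eqref{eq:ansatz} and~\eqref{eq:small} we get $|Z-\hat U|\leq2\sqrt t\,\hat V$ and $|\beta-b|\leq\sqrt t$. Hence $|\widetilde U-U|\leq C\sqrt t\,e^y$. By Lemma~\ref{lem:first}(a), at time $3t_0$ both $\widetilde U$ and $U^p$ are within $C\sqrt{t_0}\,e^y$ of $(e^y-1)^+$. Both functions are $O(e^y)$, and $L_pe^y=0$. The comparison principle for the obstacle problem gives
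\begin{equation}\label{eq:close}
|\widetilde U-U^p|\leq C\sqrt{t_0}\,e^y\qquad\text{for }3t_0\leq t\leq\bar t.
\end{equation}

\emph{Step 4: conclusion.} Return to the point in the statement, with $\Lambda\geq C(1+|\log t|)$. Up to distance $\sqrt t/2$, each of $\widetilde U$ and $U^p$ grows at least quadratically away from its zero set. Since $t\geq C\sqrt{t_0}$, Eq.~\eqref{eq:close} forces $|\beta(z,t)-b(z+\zeta,e^\theta t)|\leq Ct_0^{1/4}$. Using $V\leq e^y$, we deduce
\[
|Z(z,\eta,t)-\hat U(z+\zeta,\eta,e^\theta t)|\leq Ct_0^{1/4}e^\eta\qquad\text{for all }\eta\geq0.
\]
The second $\eta$-derivative of this difference is at most $C\Lambda t^{-1/2}e^\eta$. A forward difference with step $t_0^{1/8}$ then bounds its first derivative by $C\Lambda t^{-1/2}t_0^{1/8}e^\eta$. We take $f_\Lambda$ to be $t^{-1/2}\beta$, $e^{-\eta}Z$ or $e^{-\eta}Y$, respectively. The lower bound on $\Lambda$ makes each error at most $e^{-\Lambda/20}$.
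\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg}}

\emph{Derivatives in $z$ and $t$.} Let $f$ be as in Lemma~\ref{lem:hol}, and let $f_i$ be its approximation with parameter $\Lambda_i:=2^iC\Lambda$, for $i\geq0$. On a polydisc of radius $\Lambda_i^{-C}$, the difference $f_{i+1}-f_i$ is bounded by $\Lambda_i^C$, and by $2e^{-\Lambda_i/20}$ at real points. The two-constants theorem, applied in one variable at a time, bounds it by $\Lambda_i^Ce^{-c\Lambda_i}$ on the polydisc of half the radius. For $|\gamma|\leq n$, Cauchy's estimates give
\[
|\partial^\gamma f_0(0)|+\sum_{i\geq0}|\partial^\gamma(f_{i+1}-f_i)(0)|\leq n!\,\Big(\Lambda_0^{Cn}+\sum_{i\geq0}\Lambda_i^{Cn}e^{-c\Lambda_i}\Big)\leq(n\Lambda)^{Cn}.
\]
Moreover $\partial^\gamma f_i(0)\to\partial^\gamma f(0)$. Indeed, $f$ is smooth. So on a real cube of radius $\Lambda_i^{-C}$, the function $f_i-f$ is exponentially small in $\Lambda_i$, while its derivatives of order $n+1$ are polynomially bounded in $\Lambda_i$. Interpolation between derivatives gives the convergence.

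Since $\partial_\theta$ acts as $t\partial_t$, this proves Eq.~\eqref{eq:gb}. It also proves Eq.~\eqref{eq:gu} with $j=0$, for both $\hat U$ and $\hat V$.

\emph{Derivatives in $\eta$.} Bounds of the form $(n\Lambda)^{Cn}$ on the derivatives of order at most $n$ survive products, compositions, and reciprocals of functions bounded below, with a larger $C$. The reason is that the Leibniz and Fa\`a di Bruno formulas produce $n^{O(n)}$ terms, up to a constant factor, each with $O(n)$ factors of total order $O(n)$.

Near a time $\lambda$, use the variables $z$, $\xi:=\eta/\sqrt\lambda$ and $t':=t/\lambda$. In the equation $\lambda\mathcal P_{b,0}\hat U=-\lambda r$, the coefficient of $\partial_\xi^2\hat U$ is $-a(\nu,\nu)\leq-c$. Solving for that derivative shows that $\mathbf w:=(\hat U,\partial_\xi\hat U,\lambda)$ satisfies
\[
\partial_\xi\mathbf w=\mathcal T\mathbf w,
\]
where $\mathcal T$ is a matrix of differential operators in $(z,t')$ of order at most two. The coefficients of $\mathcal T$ do not depend on $\xi$, and by Eq.~\eqref{eq:gb} they obey bounds of the above form. Hence $\partial_\xi^j\mathbf w=\mathcal T^j\mathbf w$. Expanding $\partial_z^\alpha\partial_{t'}^k\mathcal T^j\mathbf w$ and counting terms in the same way proves Eq.~\eqref{eq:gu}. At $\xi=0$ we have $\mathbf w=(0,0,\lambda)$ identically, which gives the last assertion. \qed

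\section{Algorithm for the American basket put}

We may assume that $N$ exceeds the input length and a large constant. Put $\delta:=2^{-N}$ and $\Lambda:=2N$. It suffices to approximate $u$ within $C\delta$, since we can then increase $N$. As $g$ is Lipschitz in $x$, so is $u$. We may therefore assume that the target point $(z_*,y_*,t_*)$ is rational. The Lipschitz bound, a Gaussian tail bound and Lemma~\ref{lem:first}(b) give
\begin{equation}\label{eq:far}
0\leq u-g\leq C\delta\qquad\text{if }t\leq\delta^2\text{ or }|y|\geq N\sqrt t.
\end{equation}
Let $h:=N^{-C_*}$, where the integer constant $C_*$ is chosen in Lemma~\ref{lem:lp}.

\subsection{Locating the exercise boundary}

\begin{lemma}\label{lem:coarse}
Let $z$ and $t\in[\delta^2/2,2\bar t]$ be rational, of magnitude and length $\poly(N)$. In time $\poly(N)$ one can compute $\tilde b(z,t)$ such that $0<b-\tilde b\leq2h\sqrt t$.
\end{lemma}

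\begin{proof}
Round the stopping time in Eq.~\eqref{eq:rep} up to a multiple of $t/T$. The first term does not decrease, and the second changes by at most $rt/T$. So the Bermudan put with $T$ steps is within $rt/T$ of $u$. With $T=O(h^{-2})$, Theorem~\ref{thm:ber} estimates $U(z,y,t)$ within $c_0h^2t/4$.

Accept $y$ if the estimate is at least $c_0h^2t/2$. An accepted point has $\eta>0$, and by Lemma~\ref{lem:first}(b) every point with $\eta\geq h\sqrt t$ is accepted. Scan upwards from about $-N\sqrt t$, on a rational grid of mesh between $h\sqrt t/2$ and $h\sqrt t$. Let $-\tilde b$ be the first accepted value.
\end{proof}

\subsection{The linear program}

We work in the region
\[
\mathcal B:=\{\|z-z_*\|_\infty\leq N,\ \ y^2\leq N^2t,\ \ \delta^2\leq t\leq t_*\}.
\]
Fix a rational piecewise polynomial $\vartheta\geq0$, twice continuously differentiable and supported in $[1/4,4]$, with $\sum_{\lambda\in4^{\mathbb Z}}\vartheta(t/\lambda)=1$ for $t>0$. For each $\lambda$, take the tensor cubic B-splines of mesh $h$ in the \emph{scaled variables} $(z,\,y/\sqrt\lambda,\,t/\lambda)$, and multiply them by $\vartheta(t/\lambda)$. The nonzero products $\psi_Q$ form a partition of unity. We index them by the support boxes $Q$ of the B-splines. The boxes have bounded overlap, and $\poly(N)$ of them meet $\mathcal B$.

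By Eq.~\eqref{eq:gb} with $n=1$, the function $\eta$ oscillates by at most $N^{C_1}h\sqrt t$ on such a box. Here $C_1\geq1$ does not depend on $h$. \emph{Keep} a box if it meets $\mathcal B$ and its centre satisfies $y+\tilde b\geq-2N^{C_1}h\sqrt t$. Let $D$ be the intersection of $\mathcal B$ with the union of the kept boxes. Then
\begin{equation}\label{eq:D}
\overline\Omega\cap\mathcal B\subseteq D,\qquad\eta\geq-CN^{C_1}h\sqrt t\ \text{ on every box that meets }D.
\end{equation}

A \emph{trial function} is a sum $P=\sum_Q\psi_QP_Q$ over the boxes that meet $D$. Each $P_Q$ is a polynomial of degree less than $N$ in the scaled variables, centred at the centre of $Q$, with coefficients in $[-2^{N^2},2^{N^2}]$. For a rational point $\pi=(z_*,y,t_*)\in\Omega\cap\mathcal B$, consider the program
\begin{equation}\label{eq:lp}
\text{minimize }P(\pi)\quad\text{subject to}\quad P\geq g\ \text{ and }\ (\partial_t-L)P\geq0\ \text{ on }D.
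\end{equation}

\begin{lemma}\label{lem:lp}
If $C_*$ is large enough, then the following statements hold.
\begin{enumerate}
\item[(a)] Every twice continuously differentiable $P$ that satisfies the constraints has $P(\pi)\geq u(\pi)-C\delta$.
\item[(b)] Some trial function, with coefficients at most $N^{CN}$, satisfies both constraints with slack $c\delta$ and has $P(\pi)\leq u(\pi)+2\delta$.
\item[(c)] One can compute $u(\pi)$, and hence $U(\pi)$, within $C_2\delta$ in time polynomial in $N$ and the length of $\pi$, for a constant $C_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Start the process $(X_v,t_*-v)$ at $\pi$, and let $\tau$ be its exit time from $\Omega\cap\mathcal B$. By Eq.~\eqref{eq:D} it stays in $D$ until then. It\^o's formula and the martingale property of $u$ give
\[
P(\pi)\geq\E[e^{-r\tau}g(X_\tau)],\qquad u(\pi)=\E[e^{-r\tau}u(X_\tau,t_*-\tau)].
\]
The process exits through $\|z-z_*\|_\infty=N$ with probability at most $\delta$, and $u\leq1$. At all other exit points $u-g\leq C\delta$, by Eq.~\eqref{eq:far} or because $u=g$.

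(b) Extend $\hat U$ to $\eta<0$ by its Taylor polynomial
\[
\sum_{j=2}^N\partial_\eta^j\hat U(z,0,t)\,\frac{\eta^j}{j!}.
\]
Call the extension $\bar U$, and put $\bar u:=\bar U+1-e^y$. This function is $N$ times continuously differentiable and equals $u$ on $\Omega$. On the boxes that meet $D$ we have $e^\eta\leq2^{CN}$. By Theorem~\ref{thm:reg} and the chain rule, the derivatives of $\bar u$ of order at most $N$ in the scaled variables are therefore at most $N^{CN}$ on these boxes. This constant $C$ does not depend on $C_*$, once $C_*$ is large.

Where $\eta<0$, Eq.~\eqref{eq:D} gives $\xi:=|\eta|/\sqrt t\leq N^Ch$. The last assertion of Theorem~\ref{thm:reg}, together with $\hat\omega\geq c$ at $\eta=0$, shows that for large $C_*$,
\[
\bar U\geq t\,\Big(c\,\xi^2-\sum_{j=3}^N(N^C\xi)^j\Big)\geq0.
\]
Since $y<0$ there, we have $\bar u\geq g$ on all of $D$. The residual $(\partial_t-L)\bar u$ vanishes for $\eta\geq0$. By Taylor's theorem in $y$, its absolute value on $D$ is at most $\delta^{-2}N^{CN}(N^Ch)^{N-2}$.

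Let $P_Q$ be the Taylor polynomial of $\bar u$ of degree $N-1$ at the centre of $Q$. Write $P-\bar u=\sum_Q\psi_Q(P_Q-\bar u)$ on $D$. Both this function and its image under $\partial_t-L$ are bounded by $\delta^{-2}N^{CN}h^{N-2}$. Choose $C_*$ so that the last two bounds are at most $\delta^2$. Finally add $\delta$ to every $P_Q$. On $D$, this adds $\delta$ to $P$ and $r\delta$ to $(\partial_t-L)P$.

(c) Cut $D$ into $\poly(N)$ pieces on which all the $\psi_Q$ are polynomials. On each piece, replace $e^y$ and the coefficients of $L$ by rational Taylor approximations. Polynomial degree suffices to change each constraint by at most $\delta^2$, for all trial functions at once. The modified constraints define a convex set of coefficient vectors. By (b), it contains a ball of radius $2^{-\poly(N)}$ whose centre has objective value at most $u(\pi)+2\delta$.

For a given rational coefficient vector, the search for a violated constraint is a list of polynomial systems in $d+1$ variables. Fact~\ref{fact:alg} solves these systems, and an approximate solution gives an approximately separating hyperplane. The normal vector of each constraint has norm at least $1/\poly(N)$, because adding $1$ to every $P_Q$ changes the constraint by $1$ or by $r$. We thus have a weak separation oracle.

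Fact~\ref{fact:ell} returns $P$ with $P(\pi)\leq u(\pi)+3\delta$ that violates the original constraints by at most $2\delta^2$. Applying (a) to $P+C\delta^2$ gives $P(\pi)\geq u(\pi)-C\delta$.
\end{proof}

\subsection{The full algorithm}

Lemma~\ref{lem:lp} needs a point of $\Omega$, but the target may lie exponentially close to the boundary on either side. Algorithm~\ref{alg} therefore approaches it from inside $\Omega$. There, $c_1>0$ is a small constant, and square roots are rounded to within a factor of two.

\begin{algorithm}[ht]
\caption{Deterministic algorithm for the American basket put}\label{alg}
\begin{algorithmic}[1]
\Require Rational point $(z_*,y_*,t_*)$ and accuracy parameter $\delta=2^{-N}$.
\State If $t_*\leq\delta^2$ or $|y_*|\geq N\sqrt{t_*}$, output $(1-e^{y_*})^+$ and halt.
\State Construct $D$ using Lemma~\ref{lem:coarse}, and set $y:=-\tilde b(z_*,t_*)$.
\While{$y>y_*$}
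\State Compute an estimate $E$ of $U(z_*,y,t_*)$ by Lemma~\ref{lem:lp}(c).
\State If $E\leq2C_2\delta$, output $1-e^{y_*}$ and halt. Otherwise set $y:=y-c_1\sqrt E$.
\EndWhile
\State Output the estimate of $u(z_*,y_*,t_*)$ from Lemma~\ref{lem:lp}(c).
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:am}
Fix $d$, a positive definite rational matrix $\Sigma$, a rational rate $r>0$ and a horizon $\bar t$. Problem~\ref{prob:am} can be solved deterministically in time polynomial in $N$ and the input length. Within the same time bound, one can compute the exercise boundary $b(z,t)$ to accuracy $2^{-N}$, at the value of $z$ determined by the input.
\end{theorem}

\begin{proof}
The output in line~1 is correct by Eq.~\eqref{eq:far}. Otherwise the loop starts at a point with $0<\eta\leq2h\sqrt{t_*}$. In this range $c\eta^2\leq U\leq C\eta^2$, by Lemma~\ref{lem:tame}. If $E>2C_2\delta$, then $E/2\leq U\leq2E$. So for small $c_1$, the update multiplies $\eta$ by a factor in $[1/2,\,1-c]$. All visited points therefore lie in $\Omega\cap\mathcal B$, and the loop runs $O(N)$ times.

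If the algorithm halts inside the loop, then $y>y_*$, and monotonicity gives $0\leq U(z_*,y_*,t_*)\leq3C_2\delta$. The output is then within $C\delta$ of $u$. If the loop ends with $y\leq y_*$, the target lies in $\Omega\cap\mathcal B$ and Lemma~\ref{lem:lp}(c) applies. Every step takes time $\poly(N)$.

To compute the boundary, output $0$ if $t_*\leq\delta^2$, which is accurate by Lemma~\ref{lem:first}(b). Otherwise run the loop without the test $y>y_*$. When it halts we have $U\leq3C_2\delta$, and hence $|y+b|\leq C\sqrt\delta$. Replacing $N$ by a constant multiple gives the stated accuracies.
\end{proof}

\subsection{A growing number of assets}

Exact pricing is known to be $\#\mathsf P$-hard for path-dependent options in the binomial model~\cite{CJS}. The next result explains why we fix the model.

\begin{proposition}\label{prop:hard}
If $d$, $\Sigma$ and $r$ are part of the input and $N$ is given in unary, then Problem~\ref{prob:am} with $t=1$ is $\#\mathsf P$-hard under polynomial-time Turing reductions.
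\end{proposition}

\begin{proof}
We count the $k$-cliques of a graph on $d$ vertices with adjacency matrix $A$, where $2\leq k\leq d$. Let $m:=d^k+1$ and $\Sigma:=(A+d^2I)\log m$. Let $\xi$ be a centred Gaussian vector with covariance $\Sigma$, and put $Y:=\sum_ie^{\xi_i-\Sigma_{ii}/2}$. Then
\[
\E[Y^k]=\sum_{i_1,\dots,i_k}m^{\sum_{j<l}(A+d^2I)_{i_ji_l}}.
\]
This is an integer. Its base-$m$ digit in position $\binom k2$ is $k!$ times the number of $k$-cliques.

With $G(v):=\E[(e^{-v}Y-1)^+]$, we have $\E[Y^k]=k(k-1)\int e^{kv}G(v)\,dv$. The moments of $Y$ of orders $1$ and $k+1$ bound the integrand by $2^{\poly(d)}e^{-|v|}$. The matrix $\Sigma$ dominates the all-ones matrix, so $G$ is the convolution of a nonnegative function with the standard Gaussian density. Thus $G$ is entire, and $|G(v+iv')|\leq e^{v'^2/2}G(v)$. The trapezoidal rule therefore recovers $\E[Y^k]$ from $\poly(d)$ values $G(v)$, with $|v|\leq\poly(d)$, each known to $\poly(d)$ bits.

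By put--call parity, $G(v)=de^{-v}-1+\E[(1-e^{-v}Y)^+]$. By Eq.~\eqref{eq:rep}, the last term is within $2r$ of the American price with unit strike, unit weights and spot prices $e^{-v}$. It remains to take $r=2^{-\poly(d)}$ and to round $\Sigma$ and the spot prices to $\poly(d)$ bits.
\end{proof}

\section{Conclusions}

In a fixed nondegenerate Black--Scholes model with positive interest rate and no dividends, $N$ digits of an American basket put of bounded maturity cost $\poly(N)$ operations. For Bermudan options with elementary payoffs on a fixed number of assets, the cost is also polynomial in the number of dates. For these contracts, the powers of $1/\epsilon$ and the factor $5^T$ in the analysis of classical and quantum LSM belong to the method and are not inherent in the problem. Our results do not affect quantum speedups for many assets, for black-box models, or at moderate accuracy.

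We have not optimized our exponents, and it would be useful to prove comparable rates for a practical method such as that of~\cite{ALO}. Our American result does not cover dividends or payoffs such as the maximum of several assets. In those cases the exercise boundary can start from a set with corners, and a new regularity estimate is needed. It also remains open whether the exponent of $N$ can be made independent of $d$.

\appendix

\section{Proof of Lemma~\ref{lem:int}}\label{app}

The volume of a fixed semi-algebraic set can be computed quickly to high precision~\cite{LMS}. We need a bound that is also polynomial in the degrees. The construction below is a simple algorithmic form of the analytic parametrizations of Yomdin~\cite{Yom} and of Binyamini and Novikov~\cite{BN}. Here $\poly$ means a polynomial in $N$ and the input length.

A \emph{chart} is a map $\gamma:[-1,1]^k\to[0,1]^k$ of the form
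\[
\gamma_j(w)=\alpha_j(w_1,\dots,w_{j-1})+\beta_j(w_1,\dots,w_{j-1})\,w_j,\qquad\beta_j>0.
\]
We require that $\alpha_j$ and $\beta_j$ extend holomorphically to the polydisc of radius $4$ and are bounded there by $2^{\poly}$. They must also be computable at rational points of the cube, to any number of bits, in polynomial time.

\medskip\noindent\textbf{Claim.} \emph{Fix $k$. Given a nonzero $P\in\Q[x_1,\dots,x_k]$, one can construct in polynomial time charts whose images have disjoint interiors and cover $[0,1]^k$ up to measure $k2^{-N}$, such that $|P\circ\gamma|\geq2^{-\poly}$ on each polydisc.}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Write $x=(x',x_k)$, and let $\rho_i$ be the roots of $P$ in $x_k$. Let $\widetilde P$ be the square-free part, with respect to $x_k$, of
\[
x_k(x_k-1)\operatorname{Res}_v\big(P(x',v),\,P(x',2x_k-v)\big),
\]
where the resultant is omitted if $P$ does not involve $x_k$. The roots of $\widetilde P$ are $0$, $1$ and the numbers $(\rho_i+\rho_j)/2$. For real $x'$, they include every $\rho_i$ and every $\operatorname{Re}\rho_i$.

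Apply the induction hypothesis to the product of the discriminant of $\widetilde P$ and the leading coefficients of $P$ and $\widetilde P$. On the polydisc of a resulting chart, the roots $a_i$ of $\widetilde P$ are holomorphic, with $|a_i|\leq2^{\poly}$ and $|a_i-a_j|\geq2^{-\poly}$ for $i\neq j$. So $\log(a_i-a_j)$ has polynomially bounded real part. By the Borel--Carath\'eodory inequality, its gradient is polynomially bounded on the polydisc of radius $2$. Subdivide the cube into $\poly$ subcubes and rescale each one. We may then assume that on the whole polydisc
\begin{equation}\label{eq:rigid}
\left|\frac{(a_i-a_j)(w)}{(a_i-a_j)(0)}-1\right|\leq\frac1{100}.
\end{equation}

Over the real cube, the real roots stay real and keep their order. Since the roots are $2^{-\poly}$-separated, they can be evaluated by Fact~\ref{fact:alg}. Let $a<a'$ be consecutive real roots in $[0,1]$, and substitute $x_k=a+(a'-a)v$. The roots of $P$ become $v_i=(\rho_i-a)/(a'-a)$, and $\operatorname{Re}v_i(0)\notin(0,1)$. If $\operatorname{Re}v_i(0)\leq0$, then by Eq.~\eqref{eq:rigid} either $v_i\equiv0$ or $|\arg v_i|\geq\pi/3$ on the whole polydisc. If $\operatorname{Re}v_i(0)\geq1$, the same holds for $1-v_i$.

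Partition $[2^{-N-1},1-2^{-N-1}]$ into $O(N)$ rational intervals, each of length at most one tenth of its distance to $\{0,1\}$. Parametrize each interval affinely by $w_k\in[-1,1]$. For complex $|w_k|<4$, both $v$ and $1-v$ have argument at most $\pi/4$ in absolute value, and modulus at least $2^{-N-2}$. Hence $|v-v_i|\geq c2^{-N}$ for all $i$, and factoring $P$ gives $|P\circ\gamma|\geq2^{-\poly}$. In each fibre we have omitted a set of length $2^{-N}$. This completes the induction.
\end{proof}

To prove Lemma~\ref{lem:int}, apply the claim to the product of the nonzero polynomials that define $A$. Increase $N$ polynomially, so that the uncovered set contributes negligibly to the integral. Each defining polynomial has constant sign, and modulus at least $2^{-\poly}$, on each chart. One evaluation therefore decides whether the chart lies in $A$.

If it does, it contributes $\int_{[-1,1]^d}(G\circ\gamma)\prod_j\beta_j$. The integrand is holomorphic and bounded by $2^{\poly}$ on the polydisc of radius $4$. By Hermite's error formula, tensor interpolation at $n$ equally spaced nodes per variable has error $2^{\poly-cn}$. Integrating the interpolant with $n=\poly$, and summing over the charts, gives the required accuracy. \qed

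\end{document}
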